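\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{microtype}
\usepackage{titlesec}
\usepackage[hidelinks]{hyperref}

\titleformat{\section}{\large\bfseries}{\thesection}{0.7em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F_{sm}}
\newcommand{\Rns}{\mathcal R_{ns}}
\newcommand{\bT}{\mathbf T}
\newcommand{\hT}{\widehat{\mathbf T}}

\title{A Bisector Proof of the Optimal Non-Ergodic Rate of
Halpern-Accelerated Majorized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

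\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu, and Zhang recently proved $\mathcal O(1/k)$ bounds for the
fixed-point residual and the Karush--Kuhn--Tucker (KKT) residual of a
Halpern-accelerated majorized alternating direction method of multipliers
(ADMM) with a possibly singular preconditioner. We give a short,
self-contained proof of these bounds under the same assumptions and for the
whole range of relaxation parameters. The main step is geometric: the
perpendicular bisector of an iterate and its image separates the next iterate
from the fixed points. This follows by evaluating one affine function on two
consecutive anchoring equations, and it gives the sharp constant without
invoking Lieder's theorem or manipulating a quadratic potential. The smooth
terms are handled by one three-point inequality, which also removes a factor
$1+2\beta$ from the KKT bound, where $\beta$ is the cocoercivity parameter.
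An example shows that the improved bound can be attained.
\end{abstract}

\noindent\textbf{Keywords.} majorized ADMM, Halpern iteration, perpendicular
bisector, degenerate preconditioning, nonergodic convergence, KKT residual

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).} 90C25, 65K05,
47H05, 47H09

\section{Introduction}

We revisit the convergence rate of the Halpern-accelerated majorized ADMM of
Zhang, Liu, and Zhang \cite{ZLZ} for the problem
\begin{equation}\label{model}
\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ p(y)+f(y)+q(z)+g(z)
\quad\mathrm{s.t.}\quad Ay+Bz=c.
\end{equation}
Here $A:\mathbb Y\to\mathbb X$ and $B:\mathbb Z\to\mathbb X$ are linear maps
between finite-dimensional Euclidean spaces and $c\in\mathbb X$. All four
functions are convex; $p,q$ are closed and proper, and $f,g$ have Lipschitz
gradients. In its subproblems, majorized ADMM \cite{LST,ZWZ} uses in place of
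$f$ and $g$ the models
\begin{align*}
\hat f(y',y)&:=f(y)+\langle\nabla f(y),y'-y\rangle
 +\tfrac12\|y'-y\|^2_{\widehat\Sigma_f},\\
\hat g(z',z)&:=g(z)+\langle\nabla g(z),z'-z\rangle
 +\tfrac12\|z'-z\|^2_{\widehat\Sigma_g},
\end{align*}
with self-adjoint $\widehat\Sigma_f,\widehat\Sigma_g\succeq0$ such that
$f(y')\le\hat f(y',y)$ and $g(z')\le\hat g(z',z)$ everywhere.

The acceleration comes from the anchored iteration of Halpern \cite{Halpern}.
For a nonexpansive map on a Hilbert space and anchoring weights $1/(k+2)$,
Lieder \cite{Lieder} bounded the $k$th residual by $2/(k+1)$ times the initial
distance to a fixed point. Kim \cite{Kim} obtained an equivalent result for
the proximal point method, and Park and Ryu \cite{PR} proved a matching
complexity lower bound. Arguments based on the triangle inequality
\cite{SS,Chen} give the order $1/k$ in normed spaces, but not this constant.
The proofs of the sharp bound known to us combine quadratic inequalities in a
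weighted sum \cite{Lieder,Kim}, verify that a quadratic potential decreases
\cite{Diak,DW,PR,YSNYM}, or propagate a quadratic inequality by expanding both
sides of the nonexpansiveness condition \cite{HXDM}.

Building on the degenerate proximal point theory of Bredies \emph{et al.}
\cite{BCLN}, Sun \emph{et al.} \cite{SYZZ} carried this rate over to
preconditioned ADMM; see \cite{YLHLT} for an inexact version. The majorized
case is the main result of \cite{ZLZ}, namely Theorem~4.2 there together with
Corollary~4.4. Its proof constructs a degenerate resolvent, shows that the
resulting forward--backward map is averaged, transfers this estimate to the
relaxed map, and applies Lieder's theorem on a quotient space.

Our proof simplifies both the Halpern estimate and the reduction to it.
First, we obtain the Halpern estimate from the fact that each new iterate is
at least as close to the previous iterate as to the image of that iterate.
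The difference of the two squared distances is an \emph{affine} function, so
the induction consists of one linear identity and one direct use of
nonexpansiveness. It holds verbatim for a seminorm, and no quotient space is
needed. The inequality so obtained is equivalent to the one in the earlier
proofs (Remark~\ref{rem:comparison}). Our contribution is its derivation,
which we have not found in the literature. Second, we use the hypotheses on
the smooth terms only through one three-point inequality. It gives
nonexpansiveness of the relaxed map in two lines, and a KKT bound that is
smaller than that of \cite{ZLZ} by the factor $1+2\beta$.

Section~\ref{sec:map} writes an ADMM step as an inclusion,
Section~\ref{sec:nonexp} proves nonexpansiveness, and
Section~\ref{sec:halpern} proves the rates. Section~\ref{sec:conclusion}
contains closing comments. Beyond elementary linear algebra and convex
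analysis, no result is used without proof.

\smallskip
\noindent{\bf Notations.} Points of
$\mathbb H:=\mathbb Y\times\mathbb Z\times\mathbb X$ are written $w=(y,z,x)$.
For a self-adjoint $\Sigma$ we put
$\langle u,v\rangle_\Sigma:=\langle u,\Sigma v\rangle$ and
$\|u\|_\Sigma^2:=\langle u,u\rangle_\Sigma$, and $\Sigma^\dagger$ is its
Moore--Penrose inverse. When $\Sigma\succeq0$, $\|\cdot\|_\Sigma$ is a
seminorm and the Cauchy--Schwarz inequality holds for it.

\section{A Fixed-Point Reformulation of the Majorized ADMM}\label{sec:map}

The setting and the reformulation in this section are those of \cite{ZLZ},
which follows \cite{SYZZ}. Fix $\sigma>0$ and self-adjoint, possibly
indefinite, operators $\mathcal S$ on $\mathbb Y$ and $\mathcal T$ on
$\mathbb Z$. One step of the majorized ADMM sends $w=(y,z,x)$ to
$\bT w:=(\tilde y,\tilde z,\tilde x)$, where
\begin{equation}\label{eq:step}
\begin{aligned}
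\tilde z&=\arg\min_{\eta}\Bigl\{q(\eta)+\hat g(\eta,z)+\langle B^*x,\eta\rangle
 +\tfrac\sigma2\|Ay+B\eta-c\|^2+\tfrac12\|\eta-z\|_{\mathcal T}^2\Bigr\},\\
\tilde x&=x+\sigma(Ay+B\tilde z-c),\\
\tilde y&=\arg\min_{\xi}\Bigl\{p(\xi)+\hat f(\xi,y)+\langle A^*\tilde x,\xi\rangle
 +\tfrac\sigma2\|A\xi+B\tilde z-c\|^2+\tfrac12\|\xi-y\|_{\mathcal S}^2\Bigr\}.
\end{aligned}
\end{equation}
Put $\mathcal P_f:=\mathcal S+\widehat\Sigma_f$,
$\mathcal P_g:=\mathcal T+\widehat\Sigma_g$, and
\[
\Rns(w):=\begin{pmatrix}\partial p(y)+A^*x\\ \partial q(z)+B^*x\\ c-Ay-Bz\end{pmatrix},
\quad
\F(w):=\begin{pmatrix}\nabla f(y)\\ \nabla g(z)\\ 0\end{pmatrix},
\quad
\M:=\begin{pmatrix}\mathcal P_f+\sigma A^*A&0&A^*\\ 0&\mathcal P_g&0\\
A&0&\sigma^{-1}I\end{pmatrix}.
\]
The KKT operator of \eqref{model} is $\mathcal R:=\Rns+\F$, and
$\Omega^*:=\{w:0\in\mathcal R(w)\}$ is the set of KKT points. The operator
$\Rns$ is monotone, being the sum of a subdifferential, a skew linear map, and
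a constant.

\begin{assumption}\label{ass:wellposed}
We have $\Omega^*\neq\emptyset$, $\mathcal P_f\succeq0$,
$\mathcal P_g\succeq0$, $\mathcal P_f+\sigma A^*A\succ0$, and
$\mathcal P_g+\sigma B^*B\succ0$.
\end{assumption}

Under this assumption $\M\succeq0$, because
\begin{equation}\label{eq:Mform}
\|w\|_\M^2=\|y\|_{\mathcal P_f}^2+\|z\|_{\mathcal P_g}^2
+\sigma^{-1}\|\sigma Ay+x\|^2 .
\end{equation}

\begin{proposition}\label{prop:inclusion}
Under Assumption~\ref{ass:wellposed}, $\bT$ is well defined on $\mathbb H$, and
\begin{equation}\label{eq:inclusion}
u=\bT w\quad\Longleftrightarrow\quad \M(w-u)-\F(w)\in\Rns(u).
\end{equation}
In particular, $\bT=(\M+\Rns)^{-1}(\M-\F)$, and the fixed points of $\bT$ are
the points of $\Omega^*$.
\end{proposition}

\begin{proof}
Each objective in \eqref{eq:step} is a closed proper convex function plus a
strongly convex quadratic. It therefore has a unique minimizer, characterized
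by the first-order condition. So $u=(\tilde y,\tilde z,\tilde x)$ equals
$\bT w$ if and only if
\begin{align*}
0&\in\partial p(\tilde y)+\nabla f(y)+A^*\tilde x
 +\sigma A^*(A\tilde y+B\tilde z-c)+\mathcal P_f(\tilde y-y),\\
0&\in\partial q(\tilde z)+\nabla g(z)+B^*x
 +\sigma B^*(Ay+B\tilde z-c)+\mathcal P_g(\tilde z-z),\\
0&=c-Ay-B\tilde z+\sigma^{-1}(\tilde x-x).
\end{align*}
Using the third line to eliminate $B\tilde z-c$ from the first two, we obtain
the three rows of $0\in\Rns(u)+\F(w)+\M(u-w)$. For the fixed points, take
$u=w$ in \eqref{eq:inclusion}.
\end{proof}

\section{Nonexpansiveness of the Fixed-Point Mapping}\label{sec:nonexp}

For $w_1,w_2\in\mathbb H$, write $\Delta w:=w_1-w_2$ and
$\Delta\F:=\F(w_1)-\F(w_2)$. The second hypothesis of \cite{ZLZ} is the
following.

\begin{assumption}\label{ass:coco}
For some $\beta\in(0,1]$ and all $w_1,w_2\in\mathbb H$,
\[
\Delta\F\in\operatorname{Im}(\M)\qquad\text{and}\qquad
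\langle\Delta\F,\Delta w\rangle\ge\frac1{2\beta}\|\Delta\F\|_{\M^\dagger}^2 .
\]
\end{assumption}

We use it only in the next form, which is modeled on the three-point
inequality for majorized functions in \cite[Lemma~3.2]{ZWZ}.

\begin{lemma}\label{lem:three}
Under Assumptions~\ref{ass:wellposed} and~\ref{ass:coco},
\begin{equation}\label{eq:three}
\langle\Delta\F,\Delta w-v\rangle\ge-\frac\beta2\|v\|_\M^2
\qquad\text{for all }w_1,w_2,v\in\mathbb H.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta\F=\M h$, so that $\|\Delta\F\|_{\M^\dagger}=\|h\|_\M$. The left
side of \eqref{eq:three} is at least
$\frac1{2\beta}\|h\|_\M^2-\langle h,v\rangle_\M
=\frac1{2\beta}\|h-\beta v\|_\M^2-\frac\beta2\|v\|_\M^2$.
\end{proof}

The relaxed mapping is $\hT:=(1-\rho)I+\rho\bT$. The range of $\rho$ below is
the familiar one for forward--backward maps \cite{CY}.

\begin{proposition}\label{prop:nonexp}
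Under Assumptions~\ref{ass:wellposed} and~\ref{ass:coco}, if
$0<\rho\le2-\beta$, then $\|\hT w_1-\hT w_2\|_\M\le\|w_1-w_2\|_\M$ for all
$w_1,w_2\in\mathbb H$.
\end{proposition}

\begin{proof}
Define $e$ by $\bT w_1-\bT w_2=\Delta w-e$. By \eqref{eq:inclusion} and the
monotonicity of $\Rns$, and then by \eqref{eq:three},
\[
\langle e,\Delta w-e\rangle_\M\ge\langle\Delta\F,\Delta w-e\rangle
\ge-\tfrac\beta2\|e\|_\M^2 .
\]
Hence $2\langle e,\Delta w\rangle_\M\ge(2-\beta)\|e\|_\M^2\ge\rho\|e\|_\M^2$,
so $\|\Delta w-\rho e\|_\M^2\le\|\Delta w\|_\M^2$. Since
$\Delta w-\rho e=\hT w_1-\hT w_2$, this is the assertion.
\end{proof}

\section{Convergence Rate of the Halpern-Accelerated Majorized ADMM}
\label{sec:halpern}

We now turn to the accelerated method, stated in terms of the step
\eqref{eq:step}.

\begin{algorithm}[ht]
\caption{The Halpern-accelerated majorized ADMM of \cite{ZLZ}}
\label{alg:halpern}
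\begin{algorithmic}[1]
\REQUIRE An anchor $w^0\in\mathbb H$ and a relaxation parameter
$0<\rho\le2-\beta$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute the intermediate iterate $u^k=\bT w^k$ by \eqref{eq:step}.
\STATE Relax: $\hT w^k=(1-\rho)w^k+\rho u^k$.
\STATE Anchor: $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\hT w^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:wellposed} and~\ref{ass:coco} hold, and let
$0<\rho\le2-\beta$. For all $w^*\in\Omega^*$ and $k\ge0$, the iterates of
Algorithm~\ref{alg:halpern} satisfy
\begin{equation}\label{eq:rate}
\rho\,\|w^k-\bT w^k\|_\M=\|w^k-\hT w^k\|_\M\le\frac{2\|w^0-w^*\|_\M}{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
The equality holds because $I-\hT=\rho(I-\bT)$. Put
$\delta_k:=\|w^k-\hT w^k\|_\M$ and
\[
\ell_k(v):=\|v-\hT w^k\|_\M^2-\|v-w^k\|_\M^2 .
\]
This function is affine, with linear part
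$v\mapsto2\langle w^k-\hT w^k,v\rangle_\M$, and
$\ell_k(w^k)=\delta_k^2=-\ell_k(\hT w^k)$. Two consecutive anchoring steps
express $w^0$ as an affine combination in two ways:
\[
w^0=(k+2)w^{k+1}-(k+1)\hT w^k=(k+1)w^k-k\,\hT w^{k-1},
\]
where the last term is absent for $k=0$. Applying $\ell_k$ gives
\begin{equation}\label{eq:key}
\ell_k(w^0)-(k+1)\delta_k^2=(k+2)\,\ell_k(w^{k+1})=-k\,\ell_k(\hT w^{k-1}).
\end{equation}

In particular $\ell_0(w^1)=0$. For $k\ge1$, Proposition~\ref{prop:nonexp}
gives
\begin{equation}\label{eq:swap}
\begin{aligned}
-\ell_k(\hT w^{k-1})
&=\|w^k-\hT w^{k-1}\|_\M^2-\|\hT w^k-\hT w^{k-1}\|_\M^2\\
&\ge\|w^k-\hT w^{k-1}\|_\M^2-\|w^k-w^{k-1}\|_\M^2=\ell_{k-1}(w^k).
\end{aligned}
\end{equation}
By induction, the three equal quantities in \eqref{eq:key} are nonnegative
for every $k$. Also $\ell_k(w^*)\le0$, because $\hT$ is nonexpansive and fixes
$w^*$. Therefore
\[
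(k+1)\delta_k^2\le\ell_k(w^0)-\ell_k(w^*)
=2\langle w^k-\hT w^k,w^0-w^*\rangle_\M\le2\delta_k\|w^0-w^*\|_\M ,
\]
which gives \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:picture}
The proof can be read from a picture. For $\delta_k>0$, the hyperplane
$\{\ell_k=0\}$ is the perpendicular bisector of the segment $[w^k,\hT w^k]$.
The midpoint of this segment also lies on the segment
$[\hT w^{k-1},w^{k+1}]$, so the bisector separates these two points.
Nonexpansiveness and the induction hypothesis put $\hT w^{k-1}$ on the side of
$\hT w^k$. Hence $w^{k+1}$ is on the side of $w^k$, at distance at least
$\delta_k/2$ from $\hT w^k$ in the normal direction. The anchor is $k+2$ times
as far from $\hT w^k$, so it is at least $(k+1)\delta_k/2$ beyond the
bisector. Every fixed point is on the other side, and \eqref{eq:rate}
follows.
\end{remark}

\begin{remark}\label{rem:comparison}
In expanded form, $\ell_k(w^{k+1})\ge0$ says that
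\[
k\delta_k^2+2\langle w^k-\hT w^k,w^k-w^0\rangle_\M\le0 .
\]
The left side is, up to scaling, the potential of \cite{Diak,DW,PR}. The same
inequality underlies \cite{Lieder}, and its version for adaptive weights is
proved by induction in \cite[Lemma~3.1]{HXDM}. Those proofs also apply
nonexpansiveness to the same pairs of points as ours. They then substitute the
recursion into a quadratic expression and match the resulting inner products.
Here that calculation is absent: the recursion enters only the affine identity
\eqref{eq:key}, and \eqref{eq:swap} is the nonexpansiveness inequality with
the same number added to both sides. The linear relation among $w^{k+1}$,
$w^k$, $\hT w^k$, and $\hT w^{k-1}$ behind \eqref{eq:key} is the known
anchor-free form of the iteration; see, e.g., \cite[Section~2.1]{YKSR}.
\end{remark}

A second use of \eqref{eq:three} converts Theorem~\ref{thm:main} into a bound
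on the KKT residual. The statement is that of \cite[Corollary~4.4]{ZLZ} with
the factor $1+2\beta$ replaced by $1$.

\begin{corollary}\label{cor:kkt}
Under the hypotheses of Theorem~\ref{thm:main}, for each $k\ge0$ there is
$r^k\in\mathcal R(u^k)$ with $\|r^k\|\le\|\M\|^{1/2}\|w^k-u^k\|_\M$.
Consequently, for all $w^*\in\Omega^*$,
\begin{equation}\label{eq:kkt}
\operatorname{dist}(0,\mathcal R(u^k))
\le\frac{2\|\M\|^{1/2}}{\rho(k+1)}\,\|w^0-w^*\|_\M .
\end{equation}
\end{corollary}

\begin{proof}
Let $d:=w^k-u^k$, $\Delta\F:=\F(w^k)-\F(u^k)$, and $r^k:=\M d-\Delta\F$. Then
$r^k\in\mathcal R(u^k)$ by \eqref{eq:inclusion}. For any $s\in\mathbb H$,
inequality \eqref{eq:three} with $v=d-s$, together with $\beta\le1$, gives
\[
2\langle r^k,s\rangle\le2\langle d,s\rangle_\M+\|d-s\|_\M^2
=\|d\|_\M^2+\|s\|_\M^2\le\|d\|_\M^2+\|\M\|\,\|s\|^2 .
\]
Taking $s=r^k/\|\M\|$ yields $\|r^k\|^2\le\|\M\|\,\|d\|_\M^2$ (if $\M=0$, the
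display forces $r^k=0$). Now apply \eqref{eq:rate}.
\end{proof}

This completes the proof of the rates. The two remaining remarks concern
sharpness and the verification of the hypotheses.

\begin{remark}\label{rem:sharp}
The constant $2$ cannot be lowered in either \eqref{eq:rate} or
\eqref{eq:kkt}, as the usual reflection example shows. Take
$\mathbb X=\mathbb Y=\mathbb Z=\mathbb R$, $f(y)=y^2$, $p=q=g=0$, $A=B=0$,
$c=0$, and
\[
\widehat\Sigma_f=2,\quad\mathcal S=-1,\quad\widehat\Sigma_g=0,\quad
\mathcal T=1,\quad\sigma=\beta=\rho=1 .
\]
Then $\M=I$, both assumptions hold, and $\bT(y,z,x)=(-y,z,x)$. With
$w^0=(1,0,0)$ and $w^*=0$, we get $y^k=1/(k+1)$ for even $k$ and $y^k=0$ for
odd $k$. Both residuals equal $2|y^k|$, so both bounds are attained at every
even $k$.
\end{remark}

\begin{remark}\label{rem:matrix}
By \cite[Proposition~3.4]{ZLZ}, Assumption~\ref{ass:coco} holds if
$\widehat\Sigma_f\preceq2\beta\mathcal P_f$ and
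$\widehat\Sigma_g\preceq2\beta\mathcal P_g$. This too has a short proof
through \eqref{eq:three}. Convexity and majorization give
\[
f(y_2)+\langle\nabla f(y_2),y_1-\tfrac12\xi-y_2\rangle\le f(y_1-\tfrac12\xi)
\le f(y_1)-\tfrac12\langle\nabla f(y_1),\xi\rangle
+\tfrac18\|\xi\|_{\widehat\Sigma_f}^2 .
\]
Adding the same inequality with $(y_1,y_2,\xi)$ replaced by $(y_2,y_1,-\xi)$,
we recover \cite[Lemma~3.2]{ZWZ}:
\[
\langle\nabla f(y_1)-\nabla f(y_2),y_1-y_2-\xi\rangle
\ge-\tfrac14\|\xi\|_{\widehat\Sigma_f}^2\ge-\tfrac\beta2\|\xi\|_{\mathcal P_f}^2 .
\]
Adding the analogous inequality for $g$ and using \eqref{eq:Mform} gives
\eqref{eq:three}. Finally, \eqref{eq:three} implies
Assumption~\ref{ass:coco}. Indeed, letting $v$ range over $\ker(\M)$ shows
that $\Delta\F\perp\ker(\M)$, so $\Delta\F=\M h$ for some $h$. The choice
$v=h/\beta$ then gives the cocoercivity inequality.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

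The optimal nonergodic rate of the Halpern-accelerated majorized ADMM follows
from the optimality conditions \eqref{eq:inclusion}, the three-point
inequality \eqref{eq:three}, and the affine identity \eqref{eq:key}. The proof
covers singular preconditioners, indefinite proximal terms, and the endpoints
$\beta=1$ and $\rho=2-\beta$, and it improves the constant in the KKT bound.
The proof of Theorem~\ref{thm:main} uses only that $\hT$ is nonexpansive for a
positive semidefinite symmetric bilinear form and has a fixed point. It
therefore also proves Lieder's theorem in any real Hilbert space.

\end{document}
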